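# Slow Synchronization for Finite-State Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer synchronizes to any finite-state ε-machine exponentially fast. We ask how large the time constant can be for machines with at most $N$ states whose nonzero transition probabilities are at least a fixed $p\le 1/8$. For ε-machines at distance at least $\delta\le 1/2$ from every nonsynchronizing machine on the same graph, the worst case is $\delta^{-2}2^{\Theta(N)}$. Three constructions show that this single exponential does not extend further. Learning the state of an exact binary ε-machine with certainty has worst-case time constant $\exp\Theta(N+\eta N^2)$ when the symbol probabilities lie within $\eta\le1/4$ of $1/2$. For nonunifilar machines with path-mergeable states, the entropy-rate approximations have worst-case time constant $2^{\Theta(N^2)}$. Without path-mergeability, their time constant can be doubly exponential in $N$, even on a graph for which every choice of probabilities synchronizes.

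## I. Introduction

Travers and Crutchfield [1, 2] proved that an observer's average uncertainty $\mathcal U(L)$ in the state of an ε-machine is at most $K\alpha^L$, for some $\alpha<1$. The same holds for the prediction error $h_\mu(L)-h_\mu$. Reference [2] closes by proposing to improve the bounds on $\alpha$ and to treat nonunifilar machines. Here we find limits to both proposals.

We measure a decay constant $\alpha$ by its time constant $1/(1-\alpha)$. Fix a lower bound $p\le1/8$ on the nonzero transition probabilities, and allow at most $N$ states. The *margin* of a machine, defined below, is its distance from the nonsynchronizing machines on the same graph, capped at 1. Our results are as follows.

| Machines | Decaying quantity | Worst-case time constant |
|---|---|---|
| ε-machines of margin at least $\delta$, for $\delta\le\frac12$ | $\mathcal U(L)$ or $h_\mu(L)-h_\mu$ | $\delta^{-2}2^{\Theta(N)}$ |
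| Exact binary ε-machines with probabilities within $\eta\le\frac14$ of $\frac12$ | Probability that the state is still uncertain | $\exp\Theta(N+\eta N^2)$ |
| Path-mergeable machines, possibly nonunifilar | $\mathcal U(L)$ or $h_\mu(L)-h_\mu$ | $2^{\Theta(N^2)}$ |
| Machines of margin 1, possibly nonunifilar | $\mathcal U(L)$ or $h_\mu(L)-h_\mu$ | at least $2^{2^{\Omega(N)}}$ |

All four constructions use at most four symbols. We prove no upper bound for the last row.

Earlier work mostly computes or bounds the rate of a given machine. Berlinkov [3] expressed the exact synchronization rate through the automaton of state pairs, and also computed the typical rate for nonexact machines. For exact machines the pair automaton gives a time constant $p^{-O(N^2)}$. Our first two rows show that this order is attained for certainty but never for average uncertainty. Wieczyński [4] bounded the state uncertainty uniformly over ε-machines with well-separated predictions. Our bound needs no separation for exact machines, which all have margin 1.

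Travers [5] proved exponential convergence of $h_\mu(L)$ for path-mergeable machines, and our third row gives the worst-case order in that theorem. The closest lower bound we know is Gusev's [6]: automata driven by independent symbols can take time $2^{\Omega(N)}$ to reset. We show that this order is optimal for independent symbols, and that an arbitrarily small fixed dependence on the state raises it to $2^{\Theta(N^2)}$.

Section II gives definitions, and Sec. III describes the mechanisms informally. Section IV derives a lower bound on prediction error that serves three of the constructions. Section V treats asymptotic synchronization of ε-machines, Sec. VI exact synchronization, and Sec. VII nonunifilar machines. Section VIII draws two consequences, and Sec. IX lists what remains open.

## II. Background

### A. Machines

**Definition 1.** A *machine* has $N\geq2$ states, a finite alphabet, and nonnegative matrices $T^{(x)}$ whose sum is stochastic. Its *graph* has an edge from $i$ to $j$ labeled $x$ whenever $T^{(x)}_{ij}>0$, and must be strongly connected. The machine has *floor* $p$ if every edge has probability at least $p$.

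The states visited are $S_0,S_1,\dots$, with $S_0$ drawn from the stationary distribution $\pi$. The symbol $X_t$ is emitted between $S_t$ and $S_{t+1}$, and $\vec X^L=X_0\cdots X_{L-1}$. We write $P_i(w)$ for the probability of generating the word $w$ from state $i$. States $i$ and $j$ are *equivalent* if $P_i(w)=P_j(w)$ for all $w$.

A machine is *unifilar* if no state has two outgoing edges with the same label. We then write $iw$ for the state reached from $i$ on $w$. In a unifilar machine, the successors of equivalent states on a common symbol are equivalent. An *ε-machine* is a unifilar machine in which distinct states are inequivalent.

Two states are *mergeable* if some word labels paths from both to a common state. A machine is *path-mergeable* [5] if every pair is mergeable.

### B. Synchronization

**Definition 2.** The *average state uncertainty* is $\mathcal U(L)=I[S_0;S_L\mid \vec X^L]$. A machine *synchronizes* if $\mathcal U(L)\to0$.

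For unifilar machines this equals $H[S_L\mid\vec X^L]$, the quantity of Ref. [2]. In general, it is the part of that entropy which knowledge of $S_0$ would remove. Every ε-machine synchronizes [1, 2].

A *sync word* determines the final state with certainty, and an ε-machine is *exact* if it has one. Let $\mathrm{NSYN}_L$ be the event that $\vec X^L$ is not a sync word.

**Definition 3.** For machines $M,M'$ on the same graph, let $d(M,M')$ be the maximum over edges of the absolute natural logarithm of the ratio of their probabilities. The *margin* of $M$ is
$$\delta(M)=\min\bigl\{1,\ \inf\{d(M,M'): M'\text{ does not synchronize}\}\bigr\},$$
with $\inf\emptyset=\infty$.

An ε-machine has positive margin, since inequivalence survives small perturbations. An exact one has margin 1, since sync words depend only on the graph. Some such parameter is needed: the Alternating Biased Coin machine of Ref. [2] becomes arbitrarily slow as its two biases approach each other.

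### C. Prediction

Let $h_\mu(L)=H[X_{L-1}\mid\vec X^{L-1}]$, which decreases to the entropy rate $h_\mu$. Birch's inequality [7] states that $h_\mu\ge H[X_L\mid \vec X^L,S_0]$. Hence
$$h_\mu(L+1)-h_\mu\le I[S_0;X_L\mid\vec X^L]\le\mathcal U(L).\tag{1}$$

**Definition 4.** Let $\alpha_s$, $\alpha_p$ and $\alpha_e$ be the upper limits of the $L$th roots of $\mathcal U(L)$, $h_\mu(L)-h_\mu$ and $\Pr(\mathrm{NSYN}_L)$, respectively. The corresponding *time constants* $\tau_s,\tau_p,\tau_e$ are given by $\tau=1/(1-\alpha)$.

By Eq. (1), $\tau_p\le\tau_s$. Below, $C$ denotes an absolute constant that may change between occurrences.

## III. An Intuitive Picture

An unsynchronized observer entertains a rival to the true state path. The rival is eliminated when it merges with the true path, or when it predicts the output badly.

In a unifilar machine, two states that predict differently reveal this within $N$ steps, which costs time $2^{O(N)}$. Merging can require a word of length of order $N^2$. A biased source can exploit this by steadily pushing the rival away from the true path. However, the bias that pushes the rival also exposes it. Certainty can therefore be very slow, while near-certainty cannot.

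Hidden transitions remove this tradeoff, because they let a rival stay apart while predicting almost perfectly. They also let a machine square the difference between two states, and then square it again.

## IV. The Determinant Bound

Three of our examples carry one hidden bit that the output rarely affects, as in Kaijser's example [8]. We measure its persistence by a sum of determinants, a device used for quantum trajectories in Ref. [9].

A *hub machine* has two distinguished states $\sigma_0,\sigma_1$ and a symbol $\#$, which labels at least one edge, such that every edge labeled $\#$ ends at one of these hubs. A *round* is a word whose only $\#$ is its last symbol. If $w$ is a concatenation of rounds, let $G_w(b,c)$ be the probability, starting at $\sigma_b$, of generating $w$ and ending at $\sigma_c$. These $2\times2$ matrices satisfy $G_{ww'}=G_wG_{w'}$. Define
$$Z=\sum_{\text{rounds }r}|\det G_r|^{1/2}\le\sum_r\sqrt{P_{\sigma_0}(r)P_{\sigma_1}(r)}\le1.\tag{2}$$
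Call the machine *rigid* if every $G_r$ is diagonal or antidiagonal. The first inequality is then an equality.

**Lemma 1.** *Let $M$ be a hub machine.*

1. *Suppose some $G_r$ is diagonal with unequal diagonal entries, and some $G_{r'}$ is antidiagonal and invertible. Then $\tau_p\ge 1/(4(1-Z))$.*
2. *If $M$ is rigid and its hubs give different distributions to the first round, then $M$ synchronizes.*

*Proof of Claim 1.* For a word $u$ ending in $\#$, let $a_u$ be the row vector with entries $\Pr(\vec X^{|u|}=u,S_{|u|}=\sigma_b)$. For any word $v$, let $f_v$ be the column vector with entries $P_{\sigma_b}(v)$. Each family spans a nonzero subspace invariant under all $G_r$. The hypothesis excludes an invariant line, so there are bases $a_{u_1},a_{u_2}$ and $f_{v_1},f_{v_2}$. Let $k$ bound the lengths of these four words.

For a concatenation of rounds $w$, we have $\Pr(u_iwv_j)=a_{u_i}G_wf_{v_j}$. Hence
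$$\det\bigl[\Pr(u_iwv_j)\bigr]_{i,j}=c\det G_w,$$
with $c\neq0$ independent of $w$.

Let $Y^-$ and $Y^+$ be the $k$ symbols before and after a block $\vec X^L$. Given $\vec X^L=w$, consider the probabilities that $Y^-$ ends with $u_i$ and $Y^+$ begins with $v_j$. Their determinant is $c\det G_w/\Pr(w)^2$. It would vanish if $Y^-$ and $Y^+$ were conditionally independent. The total variation distance from their conditional law to the product of its marginals is therefore at least $|c\det G_w|/(4\Pr(w)^2)$.

Pinsker's and Jensen's inequalities now give, for some $c'>0$,
$$I[Y^-;Y^+\mid\vec X^L]\ge c'\sum_w\Pr(w)\left(\frac{|\det G_w|^{1/2}}{\Pr(w)}\right)^4\ge c'z_L^4 .$$
Here $z_L=\sum_w|\det G_w|^{1/2}$, and both sums run over concatenations of rounds of total length $L$ and positive probability. By the chain rule, the left side is at most $k\,(h_\mu(L+1)-h_\mu)$.

A concatenation of $j$ rounds has length at least $j$, so $\sum_{L\ge j}z_L\ge Z^j$. Since $Z\le1$, this forces $\limsup z_L^{1/L}\ge Z$. Thus $\alpha_p\ge Z^4\ge1-4(1-Z)$.

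*Proof of Claim 2.* By rigidity, the Bhattacharyya coefficient between the two hubs' laws for the first $j$ rounds is $Z^j$. Since $Z<1$, the two laws of the infinite future are mutually singular. Let $J$ be the time just after the first $\#$. Then the output determines $S_J$ almost surely. When $J\le L$, the states $S_0$ and $S_L$ are independent given $S_J$ and $\vec X^L$. Hence
$$\mathcal U(L)\le H[S_J\mid\vec X^L]+\Pr(J>L)\log_2N\to0.\qquad\blacksquare$$

## V. The ε-Machine Time Constant Theorem

**Theorem 1.**

1. *Every $N$-state ε-machine with floor $p$ and margin $\delta$ has $\tau_p\le\tau_s\le\delta^{-2}(2/p)^{CN}$.*
2. *Let $n\geq2$ be a power of two and $0<\delta\le1/2$. There is a nonexact ε-machine with $N=8n+2$ states, floor $1/4$ and margin at least $\delta$, for which $\tau_p\ge\delta^{-2}2^{n-2}$. Each of its states is reached from any other in mean time $O(N\log N)$.*

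The last clause shows that the slowness does not come from rarely visited states.

For the upper bound, we round $M$ to a nearby machine in which any two states predict either identically or noticeably differently. Inequivalent pairs are then separated by likelihood, and equivalent pairs must merge. The main work is to show that they merge in time $2^{O(N)}$, although there are about $N^2$ pairs.

We use the pair automaton of Ref. [3] with geometric-mean weights, as in Ref. [4]. For a unifilar machine, let $R$ be the matrix indexed by ordered pairs of distinct states, defined as follows. Each symbol $x$ with $ix$ and $jx$ defined and distinct contributes $\sqrt{P_i(x)P_j(x)}$ to the entry from $(i,j)$ to $(ix,jx)$. This matrix is substochastic. We write $\|\cdot\|$ for the largest row sum and $\rho$ for the spectral radius.

**Lemma 2.** *For a unifilar machine, $\mathcal U(L)\le2N\|R^L\|$. Hence $\alpha_s\le\rho(R)$.*

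*Proof.* Let $\phi$ be the distribution of $S_L$ given $\vec X^L=w$. Shannon entropy is at most Rényi entropy of order $1/2$, so
$$H[\phi]\le\log_2\Bigl(\sum_k\sqrt{\phi_k}\Bigr)^2\le2\sum_{k\ne l}\sqrt{\phi_k\phi_l}.$$
Subadditivity of the square root gives
$$\Pr(w)H[\phi]\le2\sum_{i,j:\,iw\ne jw}\sqrt{\pi_i\pi_jP_i(w)P_j(w)}.$$
Sum over $w$ and use $\sum_{i,j}\sqrt{\pi_i\pi_j}\le N$. ∎

**Lemma 3.** *Consider two Markov chains on the same $d$ transient states and one absorbing state, whose transition probabilities agree up to factors $e^{\pm\theta}$. Let $Q$ be the transient part of the first. If all mean absorption times of the second are at most $t$, then $1/(1-\rho(Q))\le e^{2d\theta}t$.*

*Proof.* By the spanning forest formula [10, Ch. 6, §3], a mean absorption time is a ratio of two polynomials in the transition probabilities. They have nonnegative coefficients and are homogeneous of degrees $d-1$ and $d$. The first chain therefore has mean absorption times at most $e^{2d\theta}t$. The largest of these equals $\|(I-Q)^{-1}\|$, which is at least $1/(1-\rho(Q))$. ∎

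**Lemma 4.** *Let $M$ be unifilar, with $N$ states and floor $p$, and suppose that all equivalent states are mergeable. Let $F$ be an equivalence class, and generate output from a state of $F$. The mean time until the paths from all states of $F$ have merged is at most $(2/p)^{CN}$.*

The dimension argument in Step 1 is of the kind used by Pin [11]. Blocks of equal stationary mass appear in Friedman's work on road coloring [12].

*Proof.* Put $\kappa=Np^{-N}$, which bounds all mean hitting and return times of $M$. The output determines the class of the current state, so we may cut it at the successive returns to $F$. The resulting *excursions* are i.i.d. words of mean length at most $\kappa$, and each maps $F$ into itself. They induce an irreducible chain on $F$, with stationary distribution $\nu$.

Let $V_\ell$ be the concatenation of the first $\ell$ excursions. A word $v$ mapping $F$ into $F$ has *rank* $r(v)=|Fv|$. Its *blocks* are the $r(v)$ nonempty preimages in $F$ of single states.

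*Step 1: If $s\ge2$, $\ell\ge\kappa$ and $\Pr(r(V_\ell)\le s)\ge1/2$, then $\Pr(r(V_{12N\ell})\ge s)\le1/2$.*

Fix $I\subseteq F$ with $|I|=s$. For a word $z$, define $c_z\in\mathbb R^N$ by $c_z(k)=|\{i\in I:iz=k\}|$. Appending a symbol acts linearly on $c_z$, so words of length less than $N$ already give the full span of these vectors. Each $c_z$ is supported in one class. Hence the nonzero vectors supported in $F$ are spanned by at most $N$ of them, belonging to words of length less than $N$. Call these the basis words. Since equivalent states are mergeable, some $c_z$ supported in $F$ is $s$ times a unit vector.

Suppose $r(v)\le s$. We claim that $|Izv|<s$ for some basis word $z$. This is clear if $r(v)<s$. Otherwise, choose a block $B$ of $v$. The functional $c\mapsto c(B)-c(F)/s$ is nonzero on $s$ times any unit vector of $F$. It is therefore nonzero for some basis word $z$, which means $c_z(B)\ne1$. But $|Izv|=s$ would require exactly one point in each block. This proves the claim.

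Call $I'\subseteq F$ *vulnerable* if $\Pr(|I'V_\ell|<s)\ge1/(2N)$. By the claim and the pigeonhole principle, $Iz$ is vulnerable for some basis word $z$. That word is generated with probability at least $p^N$. So, from any set of size $s$, a vulnerable set is reached within $\kappa$ excursions on average.

The rank falls to $s$ or less within $2\ell$ excursions on average. It therefore falls below $s$ within $2\ell+2N(\kappa+\ell)\le6N\ell$ excursions on average. Markov's inequality completes the step.

*Step 2: Tripling the length lowers the mean rank, except on a plateau.*

Define
$$D(s,v)=\sum_{\text{blocks }B\text{ of }v}\bigl(s\nu(B)-1\bigr)_+\ \ge\ s-r(v).$$
Call $v$ *$s$-balanced* if $r(v)=s$ and $D(s,v)<1/4$. The terms $s\nu(B)-1$ then sum to zero, so every block has mass strictly between $3/(4s)$ and $5/(4s)$. Call $\ell$ a *plateau of height $s$* if $V_\ell$ is $s$-balanced with probability greater than $2/3$. With $f(\ell)=\mathbb E\,r(V_\ell)$, we show that
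$$\ell\ge36N^2\kappa\ \text{ and }\ \ell\text{ is not a plateau}\quad\Longrightarrow\quad f(3\ell)\le f(\ell)-\tfrac1{36}.\tag{3}$$

Let $V,W,V'$ be independent concatenations of $\ell$, $t$ and $\ell$ excursions, with $t$ uniform on $\{0,\dots,\ell-1\}$. Starting at $k$, the induced chain makes on average at least $\ell\nu(k)$ visits to $k$ at times $0,\dots,\ell-1$. Starting elsewhere loses at most $\kappa$ visits on average. Thus $\Pr(iW=k)\ge\nu(k)-\kappa/\ell$ for all $i,k\in F$.

For a block $B$ of $V'$, let $n_B$ count the points of $FV$ that $W$ sends into $B$. Then
$$r(VWV')=r(V)-\sum_B(n_B-1)_+.$$
Apply Jensen's inequality conditionally on $V$ and $V'$. Since $f$ is nonincreasing, we obtain
$$f(3\ell)\le\mathbb E\,r(VWV')\le f(\ell)-\mathbb E\,D(r(V),V')+N^2\kappa/\ell.$$

Suppose $\mathbb E\,D(r(V),V')<1/18$. Then $\Pr(r(V)>r(V'))<1/18$, and by symmetry $\Pr(r(V)\ne r(V'))<2/18$. Also $\Pr(D(r(V),V')\ge1/4)<4/18$. So $V'$ is $r(V)$-balanced with probability greater than $2/3$. By independence, $\ell$ is a plateau. This proves Eq. (3).

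*Step 3: There are few plateaus.*

Start with $\ell=\lceil36N^2\kappa\rceil$. If $\ell$ is not a plateau, replace it by $3\ell$. If it is a plateau of height at least 2, replace it by $12N\ell$. Stop at a plateau of height 1. By Eq. (3), there are at most $36N$ replacements of the first kind.

Let $\ell<\ell'$ be plateaus in this sequence, with heights $s$ and $s'$. Step 1 gives $s'<s$. With positive probability, $V_\ell$ is $s$-balanced and its extension $V_{\ell'}$ is $s'$-balanced. Some block of the extension then contains two blocks of $V_\ell$. Hence $5/(4s')>3/(2s)$, that is, $s'<5s/6$. There are thus $O(\log N)$ replacements of the second kind.

We stop at some
$$\ell\le\lceil36N^2\kappa\rceil\,3^{36N}(12N)^{O(\log N)}$$
with $\Pr(r(V_\ell)=1)>2/3$. By independent repetition and Wald's identity, the mean merging time is at most $\frac32\ell\kappa\le(2/p)^{CN}$. ∎

*Proof of Theorem 1, Claim 1.* Put $\gamma=\delta/N^3$. Link two states if they emit the same set of symbols and their symbol probabilities agree up to factors $e^{\pm\gamma}$. In each connected cluster of linked states, give every state the symbol distribution of one chosen member. The resulting machine $M'$ has the same graph, has floor $p$, and satisfies $d(M,M')<\delta/N^2$. Therefore $M'$ synchronizes.

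It follows that equivalent states of $M'$ are mergeable. Otherwise, take an equivalent pair $i,j$ that is not. Given $S_0\in\{i,j\}$, the output is independent of $S_0$, while the output and $S_L$ together determine $S_0$. This keeps $\mathcal U(L)$ bounded away from zero.

Let $\mathcal E$ be the set of ordered pairs of distinct states that are equivalent in $M'$, and let $R$ be the pair matrix of $M$. No entry of $R$ leads out of $\mathcal E$. It therefore suffices to bound the spectral radii of the two diagonal blocks of $R$.

On $\mathcal E$, replace each weight $\sqrt{P_i(x)P_j(x)}$ by the larger weight $(P_i(x)+P_j(x))/2$. This gives a Markov chain that is absorbed when the pair merges. Its probabilities agree with those of the pair chain of $M'$ up to factors $e^{\pm1/N^2}$. By Lemmas 3 and 4, this block has $1/(1-\rho)\le e^2(2/p)^{CN}$.

Now take $(i,j)\notin\mathcal E$. Partition the states of $M'$ by their symbol distributions, and refine by successors until the partition stabilizes. This takes at most $N-2$ refinements. So a word of length at most $N-2$ leads $i$ and $j$ to states $k,l$ with different symbol distributions in $M'$. These states are not linked, and hence in $M$
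$$\sum_x\sqrt{P_k(x)P_l(x)}=1-\tfrac12\sum_x\Bigl(\sqrt{P_k(x)}-\sqrt{P_l(x)}\Bigr)^2\le1-p\gamma^2/8.$$
The path to $(k,l)$ has weight at least $p^{N-2}$. Thus row $(i,j)$ of $R^{N-1}$ sums to at most $1-p^{N-1}\gamma^2/8$. The second block has $1/(1-\rho)\le8N^7p^{1-N}\delta^{-2}$. Lemma 2 and Eq. (1) complete the proof.

*Proof of Claim 2.* Put $\theta=\delta/2$. The machine has two hubs and two *sheets*, numbered 0 and 1. Hub $\sigma_b$ emits a fair bit $x$ and moves to the root of sheet $b\oplus x$. Sheet $b$ has the following parts.

- A complete binary tree emits a fair bit at each internal node. Its $2n$ leaves are the states $u_1,\dots,u_n,v_1,\dots,v_n$.
- Each leaf either emits $a$ and advances along its chain, $u_1\to\dots\to u_n\to e$ or $v_1\to\dots\to v_n\to e$, or emits $\#$ and moves to $\sigma_b$.
- The probability of $a$ is $1/2+\theta$ at $u_n$, $1/2-\theta$ at $v_n$, and $1/2$ at the other leaves.
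- The state $e$ emits $\#$ and moves to $\sigma_b$.

Leaves have the same binary addresses on both sheets, except that those of $u_1$ and $v_1$ are exchanged. There are $8n+2$ states, and the machine is unifilar and rigid. Each round visits any given state with probability at least $1/(8n)$ and has mean length $O(\log n)$. This gives the bound on hitting times.

The two hubs' round distributions differ only after an exchanged address is followed by $a^{n-1}$. Hence
$$1-Z=\frac{2^{1-n}}{n}\Bigl(1-\sqrt{1-4\theta^2}\Bigr)\le\delta^22^{-n}.$$
The rounds consisting of 0 or 1, then an exchanged address, then $a^n\#$, satisfy the hypothesis of Lemma 1(1). So $\tau_p\ge\delta^{-2}2^{n-2}$.

The hubs are inequivalent, and therefore so are any two states on different sheets. On one sheet, leaves and $e$ are distinguished by their longest run of $a$'s and its probability. Tree nodes and hubs are distinguished by the number of bits they emit first, and by the leaves they reach. Thus we have an ε-machine. The two hubs generate the same words along paths that never merge, so it is nonexact.

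Finally, let $M'$ be a nonsynchronizing machine on this graph. By Lemma 1(2), its hubs have equal round distributions. It must then give $a$ the same probability at $u_n$ on sheet 0 and at $v_n$ on sheet 1. Thus
$$d(M,M')\ge\tfrac12\ln\frac{1+2\theta}{1-2\theta}\ge\delta.\qquad\blacksquare$$

## VI. The Exact Synchronization Time Theorem

Let $0<\eta\le1/4$. Call a binary machine *$\eta$-fair* if every state emits each symbol with probability within $\eta$ of $1/2$.

**Theorem 2.**

1. *Every exact $\eta$-fair ε-machine with $N$ states has $\tau_e\le\exp(C(N+\eta N^2))$.*
2. *For each $m\ge2$ there is such a machine, with $N=8m-1$ states, for which*
$$\Pr(\mathrm{NSYN}_L)\ge\frac{(1-\xi)^L}{N},\qquad \xi=2^{-m}(1+2\eta)^{-m(2m-1)},$$
*while $\mathcal U(L)\le2N(1-\eta^2/2)^{\lfloor L/N\rfloor}$.*

So this machine has $\tau_e\ge\exp\Omega(N+\eta N^2)$ but $\tau_s\le2N/\eta^2$. Like Černý's automaton [13], it is a cycle with one place where a path can slip. We make a slip require $m$ particular symbols, and let the true state bias those symbols for the rival.

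*Proof of Claim 1.* Every state generates every word, so a sync word merges all states. Let $Q$ be the chain on pairs of distinct states that moves from $(i,j)$ to $(ix,jx)$ with probability $P_i(x)$ and is absorbed on merging. A union bound gives $\Pr(\mathrm{NSYN}_L)\le N\|Q^L\|$.

Replacing all symbol probabilities by $1/2$ changes those of $Q$ by factors within $e^{\pm4\eta}$. It also makes all states equivalent. Lemmas 3 and 4 give $\tau_e\le e^{8\eta N^2}4^{CN}$.

*Proof of Claim 2.* Let $n=7m$. The states are $z\in\mathbb Z_n$ and primed copies $z'$ for $1\le z\le m-1$. Both $z$ and $z'$ have *position* $z$.

Symbol 1 takes any state at position $z$ to the unprimed state $z+1$. Symbol 0 does the same, except along the path
$$0\to1'\to2'\to\dots\to(m-1)'\to m+1.$$
Thus a path gains one extra position exactly when it reads $0^m$ from state 0. We call this a *slip*. At position $z$, the probability of symbol 0 is
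$$q(z)=\begin{cases}1/2,&0\le z<m,\\ 1/2-\eta,&m\le z<4m,\\ 1/2+\eta,&4m\le z<7m.\end{cases}$$

*This is an exact ε-machine.* A run of 1s rotates positions rigidly, and $q$ has least period $n$. So states at different positions are inequivalent. The word $0^{m-z}$ sends $z$ and $z'$ to different positions, so they too are inequivalent.

Given two distinct unprimed states, use 1s to rotate the first to 0, and then read $0^m1$. Only the first slips, and both end unprimed. Repeating this merges the pair. Merging pairs successively gives a sync word.

*The uncertainty decays quickly.* Within $n-1$ steps, any path reaches state $4m-1$, and it then moves to $4m$. This is the only place where $q$ changes from $1/2-\eta$ to $1/2+\eta$. Two paths that remain distinct for $N\geq n+1$ steps therefore have different values of $q$ at some step. At that step, the Bhattacharyya coefficient of their symbol distributions is at most $1-\eta^2/2$. Hence $\|R^N\|\le1-\eta^2/2$, and Lemma 2 applies.

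*Certainty comes slowly.* Start the true path at 0 and a rival at $n-4m$. At each return of the true path to 0, write the rival's position as $n-Y$. Stop when $Y$ reaches $m$ or $6m$. Define
$$s(z)=\prod_{k=0}^{m-1}q(z+k).$$

Consider a lap that begins with $m<Y<6m$. The true path first slips with probability $s(0)=2^{-m}$. Let $b$ be the indicator of this slip. After $Y$ steps, the rival is at 0 and the true path is at $Y+b$. The rival then slips with probability $s(Y+b)$, and this is decided before the lap ends.

A true slip raises $Y$ by one, and a rival slip lowers it by one. So $Y$ is a birth-and-death chain, with up and down probabilities
$$u(Y)=s(0)\bigl(1-s(Y+1)\bigr),\qquad d(Y)=\bigl(1-s(0)\bigr)s(Y).$$

Put $\lambda=(1+2\eta)^{-m}$.

- For $m<Y<3m$, we have $s(Y)=s(Y+1)=(1/2-\eta)^m$. Hence $d/u\le(1-2\eta)^m\le\lambda$.
- For $4m<Y<6m$, we have $s(Y)=s(Y+1)=(1/2+\eta)^m$. Hence $u/d\le\lambda$.

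Let $\Delta$ be the distance from $Y$ to the interval $[3m,4m]$. These bounds make $\lambda^{-\Delta}$ a supermartingale while $0<\Delta<2m$. From $\Delta=1$, the chain therefore stops before returning to the interval with probability at most $\lambda^{2m-1}$.

A lap that begins in the interval leaves it with probability at most $\max\{d(3m),u(4m)\}\le2^{-m}$. So each visit to the interval is the last before stopping with conditional probability at most $2^{-m}\lambda^{2m-1}=\xi$. With probability at least $(1-\xi)^L$, the two paths are thus still distinct after $L$ symbols, and the observed word is not a sync word. Finally, $\pi_0\ge1/N$, because every lap has length at most $n$. ∎

## VII. Nonunifilar Machines

In this section we require neither unifilarity nor inequivalence of states. The lower bounds concern $\tau_p$, which depends only on the output process.

### A. Path-Mergeable Machines

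A path-mergeable ε-machine is exact, so Theorem 1 bounds its time constants $\tau_p$ and $\tau_s$ by $(2/p)^{CN}$. Four nondeterministic edges are enough to destroy this bound.

**Theorem 3.**

1. *A path-mergeable machine with $N$ states and floor $p$ has $\tau_p\le\tau_s\le mp^{-m}$, where $m=\binom N2$.*
2. *For each $n\ge3$ there is a path-mergeable machine with $N=4n$ states and floor $1/4$ for which $\tau_p\ge2^{n(n-1)}/12$.*

*Proof of Claim 1.* We use the strong data-processing inequality [14, 15]. If $A\to B\to Y$ is a Markov chain, and any two rows of the channel from $B$ to $Y$ are within total variation distance $1-\beta$, then $I[A;Y]\le(1-\beta)I[A;B]$.

A shortest merging path visits each unordered pair at most once, so it has length at most $m$. Let $Y=(X_L,\dots,X_{L+m-1},S_{L+m})$. Any two values of $S_L$ then give probability at least $p^m$ to some common value of $Y$. Applying the inequality conditionally on $\vec X^L$ gives
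$$\mathcal U(L+m)\le I[S_0;Y\mid\vec X^L]\le(1-p^m)\,\mathcal U(L).$$

*Proof of Claim 2.* Put $\theta=2^{-n^2}$. For $b\in\{0,1\}$, take a hub $\sigma_b$, states $s_{b,k}$ for $0\le k<n$, and states $t_{b,k}$ for $1\le k<n$. We read both $s_{b,n}$ and $t_{b,n}$ as $s_{1-b,0}$. The edges are as follows.

- Hub $\sigma_b$ emits a bit $x$ and moves to $s_{b\oplus x,0}$. The probability of $x=0$ is $1/2+(-1)^b\theta$.
- State $s_{b,k}$ moves to $s_{b,k+1}$ on 0 and to $t_{b,k+1}$ on 1. State $t_{b,k}$ moves to $t_{b,k+1}$ on either bit. These edges have probability $1/2$, apart from the next two cases.
- State $s_{b,0}$ also moves to $\sigma_b$ on $\#$. Each of its three edges has probability $1/3$.
- State $s_{b,n-2}$ also moves to $s_{1-b,0}$ on 0. We call this edge a *skip*. Each of this state's two edges labeled 0 has probability $1/4$.

Give $s_{b,k}$ and $t_{b,k}$ the position $bn+k\in\mathbb Z_{2n}$. To merge two states, first read 1 to leave the hubs. Read 1s until the first path is at $s_{0,0}$, then read $0^{n-1}$, letting only the first path skip. This changes the difference of positions by one. Repeat until the positions agree, and then read 1. So the machine is path-mergeable.

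A *lap* is a passage from $s_{b,0}$ to $s_{1-b,0}$. A round has the form $xy\#$, where $x$ is a bit and $y$ is a binary word. By the symmetry in $b$,
$$G_{xy\#}=F_x\begin{pmatrix}g_y&g_y'\\ g_y'&g_y\end{pmatrix},\qquad F_0=\begin{pmatrix}\frac12+\theta&0\\0&\frac12-\theta\end{pmatrix},\quad F_1=\begin{pmatrix}0&\frac12-\theta\\ \frac12+\theta&0\end{pmatrix}.$$
Here $g_y$ and $g'_y$ are the probabilities of generating $y\#$ from $s_{0,0}$ with an even and an odd number of laps, respectively. Since $|g^2-g'^2|^{1/2}\ge|g-g'|$ and $\sum_y(g_y+g_y')=1$,
$$Z\ge\sqrt{1-4\theta^2}\,\Bigl(1-2\sum_y\min\{g_y,g'_y\}\Bigr).$$

If a path generating $y\#$ makes fewer than $n$ skips, its number of laps is exactly $\lceil|y|/n\rceil$. The sum of minima is therefore at most the probability of making $n$ or more skips in one round.

At each visit to a state $s_{b,0}$, the round ends with probability $1/3$, and a lap with a skip begins with probability $2^{-(n-1)}/3$. So $n$ skips precede the end with probability at most $2^{-n(n-1)}$. It follows that $1-Z\le3\cdot2^{-n(n-1)}$. The rounds $0\#$ and $1\#$ satisfy the hypothesis of Lemma 1(1), which gives the claim. ∎

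### B. The Doubly Exponential Synchronization Theorem

If every machine on an ε-machine's graph synchronizes, its margin is 1, and Theorem 1 gives a single-exponential bound. For nonunifilar graphs the situation is very different.

**Theorem 4.** *For each $n\ge1$ there is a graph with $N=21n+3$ states and four symbols such that:*

1. *every machine on this graph synchronizes, and so has margin 1;*
2. *some machine on this graph, with floor $1/8$, has $\tau_s\ge\tau_p\ge2^{2^n-2}$.*

The strategy is to adapt repeated squaring, the standard source of doubly exponential gaps in real algebraic geometry. The hubs can be equivalent only if a system of equations holds. These equations begin with a nonzero difference, square it $n$ times, and require the result to be zero. The system has no solution, but it has a very accurate approximate solution.

*Proof.* We first describe the graph. There are two hubs and two sheets, and hub $\sigma_b$ emits a bit $x$ and moves to the root of sheet $b\oplus x$. Sheet $b$ has a state $e$ that emits $\#$ and moves to $\sigma_b$.

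Each sheet contains a copy of one full binary tree with $3n$ leaves, whose internal nodes emit the address bits. The leaves are indexed by *tests* $(k,0)$, $(k,1)$ and $(k,*)$, for $0\le k<n$. At level $k$, call sheet $k\bmod2$ *near* and the other sheet *far*. For $y\in\{0,1\}$, level $k$ has the following states.

| State | Sheet | Edges |
|---|---|---|
| $B_k^y$ | near | on either bit, to $e$ |
| $A_k^y$ | near | on either bit, to $B_k^y$ |
| $C_k^y$ | far | on either bit, to $D_k^y$ |
| $D_k^y$ | far | on either bit, to $e$; on $\#$, to its sheet's hub |
| $E_k$ | far | on bit $x$, to $B_{k+1}^x$ |

We make two adjustments. First, $B_n^0=B_n^1=B_n$ is a single state on sheet $n\bmod 2$, which moves to $e$ on either bit. Second, we delete the edges labeled 1 from $A_0^1,B_0^1,C_0^1$ and $D_0^1$.

Every leaf emits the symbol $a$ and moves as follows.

| Test | From the near leaf | From the far leaf |
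|---|---|---|
| $(k,y)$ | to $A_k^y$ or to $B_k^y$ | to $C_k^y$ |
| $(k,*)$ | to $A_k^0$ or to $A_k^1$ | to $E_k$ |

The graph is strongly connected and has $4+2(6n-1)+9n+1=21n+3$ states. A round never changes sheets after its first bit, so every machine on the graph is a rigid hub machine.

*Proof of Claim 1.* Take any positive edge probabilities. By Lemma 1(2), it suffices to show that the hubs have different round distributions. Suppose they do not. Conditioning on first bit 0 and on the address shows that, for every test, the near and far leaves give the same distribution to the rest of the round.

Let $a_k^y$ and $\beta_k^y$ be the probabilities of emitting 1 from $A_k^y$ and $B_k^y$, respectively.

In test $(k,y)$, the far sheet's first bit is independent of whether $\#$ follows it immediately. On the near sheet, that event identifies the branch taken. Hence $a_k^y=\beta_k^y$.

In test $(k,*)$, both sheets emit two bits, whose covariances must agree. Let $w\in(0,1)$ be the probability of the branch $A_k^1$, and let $c\in(0,1)$ be the probability that $E_k$ emits 1. Then
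$$w(1-w)\bigl(\beta_k^1-\beta_k^0\bigr)^2=c(1-c)\bigl(\beta_{k+1}^1-\beta_{k+1}^0\bigr).\tag{4}$$
The deleted edges force $\beta_0^1=0<\beta_0^0$. By Eq. (4) and induction, $\beta_n^1\ne\beta_n^0$. This is impossible, since $B_n^0$ and $B_n^1$ are the same state.

*Proof of Claim 2.* Take the Golden Mean transition matrix on $\{0,1\}$ and its stationary distribution:
$$K=\begin{pmatrix}1/2&1/2\\1&0\end{pmatrix},\qquad\mu=(2/3,1/3).$$
This chain is reversible, and
$$K^m(y,1)=\tfrac13+\bigl(y-\tfrac13\bigr)\bigl(-\tfrac12\bigr)^m.\tag{5}$$

Assign probabilities as follows.

- Hubs and internal tree nodes emit fair bits.
- States $A_k^y,B_k^y,C_k^y$, for $k<n$, emit a bit with distribution $K^{2^k}(y,\cdot)$.
- State $D_k^y$ emits $\#$ with probability $1/2$, and otherwise a bit with that same distribution.
- States $E_k$ and $B_n$ emit a bit with distribution $\mu$.
- The near leaf of $(k,y)$ takes each branch with probability $1/2$.
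- The near leaf of $(k,*)$ moves to $A_k^y$ with probability $\mu(y)$.

The zero entry of $K$ matches the deleted edges. For even $m\geq2$, Eq. (5) gives $1/4\le K^m(y,1)\le1/2$. So the machine has floor $1/8$.

In test $(k,y)$, both sheets emit one or two independent bits with distribution $K^{2^k}(y,\cdot)$, each length having probability $1/2$. The sheets therefore agree exactly.

In test $(k,*)$, reversibility shows that the near sheet emits the bits $xx'$ with probability
$$\sum_y\mu(y)K^{2^k}(y,x)K^{2^k}(y,x')=\mu(x)K^{2^{k+1}}(x,x').$$
For $k<n-1$, this is also the far sheet's probability. For $k=n-1$, the far sheet gives $\mu(x)\mu(x')$ instead. By Eq. (5), these two distributions are at total variation distance $\frac49\,2^{-2^n}$.

The hubs' round distributions are thus within total variation distance $2^{-2^n}$. By rigidity and Eq. (2),
$$Z\ge\sum_r\min\{P_{\sigma_0}(r),P_{\sigma_1}(r)\}\ge1-2^{-2^n}.$$
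In test $(n-1,*)$, the bits $11$ have unequal positive probabilities on the two sheets. The corresponding rounds, with first bit 0 and first bit 1, satisfy the hypothesis of Lemma 1(1). Hence $\tau_p\ge2^{2^n-2}$. ∎

**Remark.** Throughout, probabilities are real numbers constrained by the floor. Those in Theorem 4 have exponentially many digits, so its bound is doubly exponential in the number of states, not in the description length. The margin is a property of the machine, not of its output process.

## VIII. Consequences

### A. The Constant in the Nonexact Machine Synchronization Theorem

Let $U_L$ be the entropy of the observer's distribution for $S_L$ after seeing $\vec X^L$. The main theorem of Ref. [2] provides $K$ and $\alpha<1$ such that $\Pr(U_L>\alpha^L)\le K\alpha^L$ for all $L$. Let $\alpha_*$ be the infimum of the admissible values of $\alpha$.

**Proposition 1.** *Fix $p\le1/4$ and let $0<\delta\le1/2$. Among nonexact ε-machines with at most $N$ states, floor $p$ and margin at least $\delta$, the supremum of $1/(1-\alpha_*)$ is $\delta^{-2}2^{\Theta(N)}$.*

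*Proof.* An admissible $\alpha$ gives $\mathcal U(L)\le(1+K\log_2N)\alpha^L$. Conversely, Markov's inequality makes every $\alpha\in(\sqrt{\alpha_s},1)$ admissible. Thus $\tau_s\le1/(1-\alpha_*)\le2\tau_s$, and Theorem 1 applies. ∎

### B. Automata with Random Input

**Proposition 2.** *Let a complete deterministic automaton with $N$ states have a reset word. Drive it by i.i.d. symbols, each of probability at least $p$. Its mean reset time is at most $(2/p)^{CN}$.*

*Proof.* The automaton has a unique closed strongly connected component. The paths from all $N$ states enter it within mean time $N^2p^{-N}$. If that component has more than one state, the input makes it a unifilar machine whose states are all equivalent and mergeable. Lemma 4 applies. ∎

Gusev's examples [6] show that the exponent must be linear in $N$. Theorem 2 shows that the proposition fails once the symbol probabilities may depend on the state of one copy of the automaton.

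## IX. Conclusion

For a fixed floor $p\le1/8$ and margin at least $\delta\le1/2$, the synchronization constant of an $N$-state ε-machine can be improved to $1-\delta^22^{-O(N)}$, and in general no further. The exponent becomes quadratic if the observer demands certainty, or if we pass to path-mergeable nonunifilar machines. For general nonunifilar machines, the time constant can be doubly exponential even at the largest possible margin.

We have not determined the constants in the exponents, or an upper bound matching Theorem 4. It would also be interesting to know the worst-case prediction time of nonunifilar machines whose probabilities have a bounded number of digits. The lower bounds in Theorems 3 and 4 both use finely tuned probabilities and do not settle that case.

## References

1. N. F. Travers and J. P. Crutchfield, Exact synchronization for finite-state sources, *J. Stat. Phys.* 145 (2011), 1181–1201. arXiv:1008.4182.
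2. N. F. Travers and J. P. Crutchfield, Asymptotic synchronization for finite-state sources, *J. Stat. Phys.* 145 (2011), 1202–1223. arXiv:1011.1581.
3. M. V. Berlinkov, On the synchronization rate for ε-machines, arXiv:1406.7363 (2014).
4. P. Wieczyński, Stable reconstruction of finite-state ε-machines from block distributions, arXiv:2612.33578 (2026).
5. N. F. Travers, Exponential bounds for convergence of entropy rate approximations in hidden Markov models satisfying a path-mergeability condition, *Stochastic Process. Appl.* 124 (2014). arXiv:1211.6181.
6. V. V. Gusev, Synchronizing automata with random inputs, arXiv:1404.6731 (2014).
7. J. J. Birch, Approximations for the entropy for functions of Markov chains, *Ann. Math. Statist.* 33 (1962).
8. T. Kaijser, A limit theorem for partially observed Markov chains, *Ann. Probab.* 3 (1975).
9. T. Benoist, M. Fraas, Y. Pautrat and C. Pellegrini, Invariant measure for quantum trajectories, *Probab. Theory Related Fields* 174 (2019).
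10. M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, Springer.
11. J.-E. Pin, Utilisation de l'algèbre linéaire en théorie des automates, *Actes du 1er Colloque AFCET-SMF* (1978).
12. J. Friedman, On the road coloring problem, *Proc. Amer. Math. Soc.* 110 (1990).
13. J. Černý, Poznámka k homogénnym experimentom s konečnými automatmi, *Mat.-Fyz. Časopis* 14 (1964), 208–216.
14. J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta and G. Zbăganu, Relative entropy under mappings by stochastic matrices, *Linear Algebra Appl.* 179 (1993).
15. Y. Polyanskiy and Y. Wu, Strong data-processing inequalities for channels and Bayesian networks, in *Convexity and Concentration*, Springer (2017).
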